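# On the Worst-Case Limits of Fair Feature Imputation in Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair feature imputation in graphs can provably equalize the mean features of two groups. We ask whether this guarantee can be strengthened to closeness in total variation distance, which would give statistical parity to every fixed model of a node's features. We consider two groups of $n$ nodes whose $d$-dimensional feature vectors are i.i.d. within each group and independent of the graph. Entries are known independently, at rates $p\le r$ in the two groups, and imputation must keep the known values.

We prove that if $p<r$ and $n$ is subexponential in $d$, then every imputation algorithm fails on some binary feature distribution *shared by both groups*: the distance between the groups rises from $0$ to $1-o(1)$. For real-valued features and $n=e^{\gamma d}$, we determine the limiting minimax distance at all but two values of $\gamma$. If $p<r$ and $p+r\le1$, these two explicit exponents separate three regimes: imputation can be forced to create maximal unfairness, can only avoid harm, or can remove all disparity. Finally, when the feature distributions are given and finitely supported, the best group-blind imputation contracts the distance by a worst-case factor of exactly $p$ if $p+r\le1$, and $1$ otherwise. Our algorithms make no promise about reconstruction error.

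## 1 Introduction

Learning on graphs often begins by imputing unknown node features [2]. In human networks, a marginalized group may have more unknown features than a dominant group, and imputation can turn this into a difference between the groups' feature values.

Subramonian, Chang and Sun [1] measure this difference by the discrimination risk, the largest gap between the group means of a feature. Their $\epsilon$-fair imputation keeps it below $\epsilon$, and can do so without changing any known value. Their motivation is that a model's statistical parity is bounded by the total variation distance between the groups' features, which they relate to the discrimination risk in the Gaussian case. In their synthetic experiments, however, a two-layer network still recovers group membership at zero discrimination risk. This raises the question of whether a better imputation algorithm could control the total variation distance itself. We call this distance the **parity gap**.

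For an example of the obstacle, suppose that two groups of loan applicants have identically distributed records, with 30% of the entries known in group $Q$ and 70% in group $R$. A fraud filter holds a long list of plausible records and accepts anyone who matches one of them in almost 70% of the entries. On the true data it accepts everybody. After imputation, a node in $R$ still passes on its known entries alone. If records are hard to guess, a node in $Q$ passes only when nearly all of its unknown entries are copied from one other node for which those entries happen to be known. Such a node first appears when $n\approx0.7^{-0.7d}$. In a smaller network, the filter rejects almost all of $Q$.

We prove that this obstacle applies to all algorithms and that it gives the exact threshold. Throughout, features are independent of the graph given the groups, entries are known independently, and known values are preserved.

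First, whenever the two rates differ, every algorithm can be forced to raise the parity gap from $0$ to nearly $1$ unless $n$ is exponential in $d$. This holds even for binary features (Theorem 1).

Second, we compute the minimax parity gap over real-valued features and find two sharp thresholds in $n$. A simple donor algorithm attains both (Theorem 2).

Third, we examine what additional knowledge provides when features take finitely many values and $p+r\le1$. A given model class can be made fair once $n$ is large compared with its VC dimension, although not always in polynomial time if one-way functions exist (Theorem 3). If the distributions are given, we find the optimal contraction coefficient of group-blind imputation, using the Erdős–Ko–Rado theorem (Theorem 4).

## 2 Related work

**Fairness of feature imputation** The closest work is [1], whose masking scheme and fairness target we adopt. Later graph methods learn fair attribute completions [3] or bound parity through group means and covariances of representations [4]. For tabular data, [5] exhibits two model classes for which no single imputation admits an accurate and fair model in both. [6] shows that imputation can reduce the best accuracy under a fairness constraint when missingness predicts the label. These two impossibility results concern accuracy. Our lower bounds hold for algorithms that give up accuracy entirely.

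[7] shows that generic smooth deterministic imputations leave the missingness pattern recoverable. When the feature distribution is given, sampling from the conditional distribution hides the pattern. Our lower bounds cover randomized algorithms and measure the cost of not being given the distribution. We are not aware of an earlier sample-size threshold for the parity gap of imputation.

**Data repair** Repair methods achieve statistical parity by transporting the groups to a common distribution [8, 9]. They may modify every entry, whereas imputation may modify only a random subset. Our donor algorithm is a form of hot-deck imputation [10].

**Proof techniques** Testing an output by its correlation with a hidden record is the idea behind tracing attacks in privacy [11]. The use of cryptography to show that synthetic data are hard to generate comes from [12]. Theorem 4 uses the biased Erdős–Ko–Rado theorem [13, 14].

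## 3 Parity gap of feature imputation

Fix any graph on two groups $Q$ and $R$ of $n$ nodes each. The graph may be arbitrarily homophilic with respect to the groups. The feature vectors $X_v\in\mathbb R^d$ are independent, with law $\mu_Q$ in $Q$ and $\mu_R$ in $R$.

Let $K_v\subseteq[d]$ be the set of known channels of node $v$. Independently of everything else, each channel is known with probability $p$ in $Q$ and $r$ in $R$, where $0<p\le r<1$. Thus $1-p$ and $1-r$ are the unknown feature rates of [1]. Logarithms are natural.

**Definition 1 (Imputation Algorithm)** An imputation algorithm is a randomized map that receives the graph, the groups, the sets $K_v$ and the known values. It outputs vectors $Y_v\in\mathbb R^d$ with $Y_{vi}=X_{vi}$ for all $i\in K_v$. It may depend on $n,d,p,r$, but not on $\mu_Q,\mu_R$.

This includes mean aggregation imputation with fixed known values ($\beta=0$ in [1]) and its $\epsilon$-fair version. It also allows channel mixing and unlimited computation.

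**Definition 2 (Parity Gap)** Let $\nu_Q$ be the law of $Y_v$ for a uniformly random $v\in Q$, over the randomness of the data and the algorithm. Define $\nu_R$ likewise, and write $\nu(h)$ for the mean of $h$ under $\nu$. The parity gap is

$$d_{TV}(\nu_Q,\nu_R)=\sup_{h:\mathbb R^d\to\{0,1\}}|\nu_Q(h)-\nu_R(h)|.$$

For $t\in[0,1]$, the minimax parity gap is

$$V_{n,d}(t)=\inf_{\text{algorithms}}\ \sup_{d_{TV}(\mu_Q,\mu_R)\le t}\ d_{TV}(\nu_Q,\nu_R).$$

If $V_{n,d}(t)>t$, then every algorithm amplifies unfairness on some input distribution.

## 4 Unfairness of arbitrary feature imputation

We begin with groups whose true features have the same distribution, so that every model is fair before imputation. Signs are taken coordinatewise, with $\operatorname{sgn}0=1$.

**Theorem 1** Let $p<r$ and $g=\min\{r-p,\,pr\}$. For every $n,d,M$ and every imputation algorithm, there are $c^1,\dots,c^M\in\{\pm1\}^d$ with the following property. If $\mu_Q=\mu_R$ is uniform on this list, then the model

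$$h(y)=\mathbb 1\Big[\max_j\,\langle \operatorname{sgn}y,\,c^j\rangle\ge (r-g/2)d\Big]$$

accepts every true feature vector, and

$$\nu_R(h)-\nu_Q(h)\ge 1-\frac{4n^2}{M}-(M+1)e^{-g^2d/8}.$$

In particular, $V_{n,d}(0)\ge1-6n\,e^{-g^2d/16}$.

Section A.2 contains the proof. On binary inputs, $h$ is a two-layer threshold network. Once $d$ is a large multiple of $g^{-2}\log n$, width $O(n^2)$ suffices for a gap of $0.99$.

The bound tolerates some changes to the known values. If the algorithm may overwrite up to $\eta d$ known entries per node, where $4\eta<g$, both bounds hold with $g-4\eta$ in place of $g$ in the exponents.

Conversely, one can discard each known entry in $R$ with probability $1-p/r$ and fill every blank with $0$. Both groups then pass through the same channel, so the gap cannot increase. Hence, for $p<r$ and subexponential $n$, overwriting a constant fraction of a node's entries among its known values is both necessary and sufficient to rule out amplification.

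## 5 Number of nodes needed for fair feature imputation

We now find the exact thresholds. If $p+r\le1$, let

$$\lambda=(1-p-r)\log\frac{1-p-r}{(1-p)(1-r)},\qquad \gamma_1=r\log\frac1{1-p}+\lambda,\qquad \gamma_2=p\log\frac1{1-r}+\lambda,$$

with $0\log0=0$. Then $0<\gamma_1\le\gamma_2$, and $\gamma_1<\gamma_2$ when $p<r$ (Section A.3). If $p+r>1$, let $\gamma_1=\gamma_2=\infty$.

**Theorem 2 (Minimax Parity Gap)** Fix $p,r,t$, and let $d\to\infty$ with $(\log n)/d\to\gamma\in[0,\infty)$. If $p<r$, then

$$V_{n,d}(t)\longrightarrow\begin{cases}1,&\gamma<\gamma_1,\\ t,&\gamma_1<\gamma<\gamma_2,\\ 0,&\gamma>\gamma_2.\end{cases}$$

If $p=r$, the limit is $t$ for $\gamma<\gamma_2$ and $0$ for $\gamma>\gamma_2$. The lower bounds use features from a finite set whose size depends only on $p,r,\gamma$.

The proof is in Section A.4. The upper bounds rest on the following construction, which is available when $p+r\le1$.

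**Definition 3 (Two-Block Distribution)** Draw $X\sim\mu$ and $X'\sim\mu'$ independently. Independently for each channel $i$, output $X_i$ with probability $p$, $X_i'$ with probability $r$, and $0$ otherwise. Denote the law of the output by $\Phi(\mu,\mu')$.

A node in $Q$ already holds the first block of a sample from $\Phi(\mu_Q,\mu_R)$, and a node in $R$ already holds the second. Each needs one donor to supply the other block inside its own unknown channels. Donors for nodes in $Q$ appear at exponent $\gamma_1$. Donors from $Q$ for nodes in $R$ appear at exponent $\gamma_2$. Between the two exponents, $R$ can take donors from itself, which prevents amplification. The resulting algorithms run in time $O(n^2d)$.

For the rates in the introduction, $\gamma_1\approx0.250$ and $\gamma_2\approx0.361$. For $p=r=1/2$, the threshold is $n=2^{d/2}$, the square root of the number of nodes needed to see one complete feature vector.

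## 6 Fair feature imputation with additional knowledge

We first suppose that the algorithm knows the class of downstream models.

**Theorem 3 (Given Model Class)**

1. Let $p+r\le1$, let $\Sigma\subset\mathbb R$ be finite with $0\in\Sigma$, and let $\mathcal H$ be a class of binary classifiers on $\Sigma^d$ with VC dimension $k\ge1$. Some imputation algorithm satisfies $\sup_{h\in\mathcal H}|\nu_Q(h)-\nu_R(h)|\le C\sqrt{k/n}$ for all $\mu_Q,\mu_R$ on $\Sigma^d$, where $C$ is an absolute constant.
2. Let $p<r$, let $n$ be polynomially bounded in $d$, and assume that one-way functions secure against polynomial-size circuits exist. There is a class $\mathcal H_d$ of at most $2^d$ polynomial-size classifiers with the following property. For every polynomial-time imputation algorithm, some $\mu_Q=\mu_R$ on $\{\pm1\}^d$ and some $h\in\mathcal H_d$ have $\nu_R(h)-\nu_Q(h)\ge1-o(1)$.

See Section A.5 for the proof. Part 1 shows that when $p+r\le1$, the models in Theorem 1 must grow with $n$. When also $p<r$ and $n=d^2$, exhaustive search makes $\mathcal H_d$ fair up to $O(d^{-1/2})$, while under the cryptographic assumption no efficient algorithm guarantees a gap bounded away from $1$.

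Next, suppose that $\mu_Q$ and $\mu_R$ are given. If $p+r\le1$ and group membership is also available, drawing fresh donors gives both groups the law $\Phi(\mu_Q,\mu_R)$, so the gap is $0$. Group membership, however, may be unavailable at imputation time. A **group-blind rule** is a randomized completion of $(K_v,X_{v,K_v})$ that may depend on $\mu_Q,\mu_R,p,r$ but is the same for both groups.

**Theorem 4 (Given Distributions)** Let $\mu_Q,\mu_R$ be finitely supported, with $t=d_{TV}(\mu_Q,\mu_R)$.

1. If $p+r\le1$, some group-blind rule has parity gap at most $\min\{p,\rho^d\}\,t$, where $\rho=\sqrt{pr}+\sqrt{(1-p)(1-r)}$.
2. For every $t$, there is a pair of distributions at distance $t$, with $d=1$, for which every group-blind rule has gap at least $pt$. If $p=r$, there is such a pair for every $d$.
3. Some group-blind rule always has gap at most $t$. If $p+r>1$, then for every $t$ and $d$ there is a pair at distance $t$ for which every rule, even one that sees the group, has gap at least $t-2e^{-(p+r-1)^2d/2}$.

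The proof appears in Section A.6. Taking the worst case over all dimensions, the optimal contraction coefficient is therefore exactly $p$ if $p+r\le1$ and exactly $1$ otherwise. At equal rates it jumps from $1/2$ to $1$ as $p$ crosses $1/2$.

The factor $p$ has a combinatorial source. A rule is powerless against a model only on sets of known channels that can force either prediction. Any two such sets intersect, and an intersecting family has probability at most $p$.

## 7 Discussion

**Q1. How far can $\epsilon$-fair imputation be improved?** Under Definition 1, with unequal rates and subexponentially many nodes, it cannot be upgraded to a distribution-free guarantee for all models. Matching higher moments, adding noise, mixing channels and using the graph are all covered by Theorem 1. A guarantee requires giving something up, for example by restricting the model class or the distributions, or by overwriting known values.

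**Q2. Are disparate unknown feature rates harmful in themselves?** That depends on what the algorithm knows. If the distributions are given, they never force amplification. If moreover $p+r\le1$, they help, because $\rho<1$ and the gap in Theorem 4 decays exponentially in $d$. If the distributions must be inferred from subexponentially many nodes, any fixed disparity moves the limit of $V_{n,d}(0)$ from $0$ to $1$.

## 8 Conclusion

We determined the limiting minimax parity gap of imputation that preserves known values, away from two critical exponents. We also found the optimal contraction coefficient of group-blind imputation when the distributions are given.

These results have limitations. The lower bounds are worst-case statements in which the graph carries no information about features beyond group membership. The unfair model depends on the feature distribution, and we do not show that it can be learned from the same $2n$ nodes. The upper bounds ignore accuracy and concern models that read one node's features. In Theorem 2 they also require the model to be fixed independently of the sample. For binary features, we prove an exponential lower bound but do not determine the exact exponent.

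## A Proofs

### A.1 Random templates

Let $\Sigma$ be a set of $m\ge2$ nonzero reals, and let $\pi:\mathbb R\to\Sigma$ be a measurable map that fixes $\Sigma$. Define $\operatorname{agr}(y,c)=|\{i:\pi(y_i)=c_i\}|$.

Draw templates $c^1,\dots,c^M\in\Sigma^d$ with independent uniform entries. Independently, make each node $w$ *templated* with a probability that depends only on its group. A templated node draws a uniform index $J_w\in[M]$ and has $X_w=c^{J_w}$. Every other node has $X_w=0$. Given the templates, this is an instance of the model in Section 3.

Two nodes share an index with probability at most $\binom{2n}2/M\le2n^2/M$. When all indices are distinct, define

$$T_{vj}=\begin{cases}K_v,&j=J_v,\\ K_w\setminus K_v,&j=J_w\text{ for some }w\ne v,\\ \emptyset,&\text{otherwise.}\end{cases}$$

These are the channels on which the algorithm can arrange that $Y_v$ matches $c^j$.

**Lemma 1** Condition on the set of templated nodes, on their indices, assumed distinct, and on all sets $K_w$. For every algorithm and all $v,j$, the number of $i\notin T_{vj}$ with $\pi(Y_{vi})=c_i^j$ has law $\operatorname{Bin}(d-|T_{vj}|,1/m)$.

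*Proof.* Let $S$ be the set of channels of $c^j$ shown to the algorithm. Thus $S=K_w$ if $j=J_w$, and $S=\emptyset$ if $j$ is unused. In each case $T_{vj}\subseteq S$.

The set $S\setminus T_{vj}$ is empty unless $j=J_w$ with $w\ne v$, in which case it equals $K_w\cap K_v$. On that set $Y_{vi}=X_{vi}$, and $X_v$ is independent of $c^j$. So the agreement indicators on $S\setminus T_{vj}$ are independent Bernoulli$(1/m)$ variables, and they are functions of the algorithm's input.

Now condition also on this input and on the algorithm's coins. Then $Y_v$ is fixed, while the entries $c_i^j$ with $i\notin S$ remain independent and uniform. The agreement indicators outside $S$ are therefore further independent Bernoulli$(1/m)$ variables. ∎

### A.2 Proof of Theorem 1

Take $\Sigma=\{\pm1\}$ and $\pi=\operatorname{sgn}$, and make every node templated. Since $\langle c^j,c^j\rangle=d$, the model $h$ accepts every true vector. Condition on distinct indices. Hoeffding's inequality says that a sum of $d$ independent $\pm1$ variables exceeds its mean by $sd$ with probability at most $e^{-s^2d/2}$, and likewise for the lower tail.

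Let $v\in R$. By Lemma 1, given the sets $K_w$, the inner product $\langle\operatorname{sgn}Y_v,c^{J_v}\rangle$ is distributed as $|K_v|$ plus $d-|K_v|$ independent fair signs. After averaging over $K_v$, this is a sum of $d$ independent signs of mean $r$. Hence $h(Y_v)=0$ with probability at most $e^{-g^2d/8}$.

Let $v\in Q$ and fix $j$. The set $T_{vj}$ contains each channel independently with a probability

$$u\in\{p,\ p(1-p),\ r(1-p),\ 0\},\qquad\text{so that}\qquad u\le\max\{p,\,r-pr\}=r-g.$$

Bound the contribution of $T_{vj}$ by $|T_{vj}|$ and apply Lemma 1 to the other channels. This shows that $\langle\operatorname{sgn}Y_v,c^j\rangle$ is stochastically dominated by a sum of $d$ independent signs of mean $u$. It reaches $(r-g/2)d$ with probability at most $e^{-g^2d/8}$.

We take a union bound over $j$ and remove the conditioning on the indices. With expectations over the templates,

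$$\mathbb E\,\nu_R(h)\ge1-\frac{2n^2}M-e^{-g^2d/8},\qquad \mathbb E\,\nu_Q(h)\le\frac{2n^2}M+Me^{-g^2d/8}.\tag{1}$$

Some list achieves at least the expected difference, which proves the first bound. For the second, take $M=\lceil2ne^{g^2d/16}\rceil$. The two error terms are then at most $2ne^{-g^2d/16}$ and $4ne^{-g^2d/16}$.

If the algorithm overwrites at most $\eta d$ known entries per node, apply the argument to the algorithm that restores them. Restoring changes each inner product by at most $2\eta d$, so the deviation $g/2$ becomes $(g-4\eta)/2$. ∎

### A.3 Binomial tails

Let $\operatorname{kl}(s\|u)=s\log\frac su+(1-s)\log\frac{1-s}{1-u}$. For $x>0$, $y\ge0$ and $0<u<1$, define

$$\Lambda_u(x,y)=\begin{cases}0,&y\le ux,\\ x\operatorname{kl}(y/x\,\|\,u),&ux\le y\le x,\\ \infty,&y>x.\end{cases}$$

This function is homogeneous of degree one, nondecreasing in $y$, and continuous on $\{y\le x\}$. We use two standard estimates:

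$$\mathbb P(\operatorname{Bin}(N,u)\ge yd)\le e^{-d\Lambda_u(x,y)}\qquad(N\le xd),\tag{2}$$

$$\mathbb P(\operatorname{Bin}(N,u)\ge \ell)\ge \frac{e^{-\Lambda_u(N,\ell)}}{N+1}\qquad(\text{integers }0\le\ell\le N,\ N\ge1).\tag{3}$$

Inequality (2) is the Chernoff bound. For (3), note that $\ell$ is a mode of $\operatorname{Bin}(N,\ell/N)$ and so has probability at least $1/(N+1)$. If $\ell\le uN$, monotonicity in $u$ finishes the argument. Otherwise, changing the parameter from $\ell/N$ to $u$ multiplies the probability of $\ell$ by $e^{-\Lambda_u(N,\ell)}$.

Expanding the definition gives

$$\gamma_1=\Lambda_r(1-p,r),\qquad \gamma_2=\Lambda_p(1-r,p),$$

and both are positive. Now let $p+r\le1$. Then

$$\gamma_2-\gamma_1=pr\left(\frac{-\log(1-r)}r-\frac{-\log(1-p)}p\right)\ge0,$$

with strict inequality if $p<r$, because $-\log(1-x)/x$ is strictly increasing. Moreover, $p\le r\le1-p$ implies $\frac p{1-r}\le\frac r{1-p}$. Together with $1-r\le1-p$, this gives

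$$\Lambda_r(1-r,p)\le\gamma_1.\tag{4}$$

### A.4 Proof of Theorem 2

**Lemma 2** In the model of Section A.1, let $M=n^2d$. Suppose that $v$ has known rate $a$, that every templated node has known rate at most $u$, and that either $a<u$ or $v$ is never templated. If $\gamma<\Lambda_u(1-a,u)$, there are $\delta>0$ and $m$, depending only on $a,u,\gamma$, such that uniformly over algorithms

$$\mathbb P\Big(\max_j\operatorname{agr}(Y_v,c^j)\ge(u-\delta)d\Big)=o(1).$$

*Proof.* Choose $0<\delta<u/2$ so that $\Lambda:=\Lambda_u(1-a+\delta,u-2\delta)>\gamma$, and so that $3\delta\le u-a$ if $a<u$. When $a+u\le1$, this is possible by continuity. When $a+u>1$, we have $\Lambda=\infty$ for small $\delta$. Then choose $m$ with $\delta\log m>2\gamma+1$. The following events each fail with probability $o(1)$.

1. The indices are distinct. This fails with probability at most $2/d$.
2. $\big||K_v|-ad\big|\le\delta d$.
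3. Every templated $w\ne v$ has $|K_w\setminus K_v|<(u-2\delta)d$. Given event 2, this fails with probability at most $2ne^{-d\Lambda}$ by (2).
4. For every $j$, there are fewer than $\delta d$ agreements with $c^j$ outside $T_{vj}$. Given event 1, this fails with probability at most $M2^dm^{-\delta d}$ by Lemma 1.

On events 1–3, $|T_{vj}|\le(u-2\delta)d$ for all $j$. For $j=J_v$, this uses $a+\delta\le u-2\delta$. Event 4 then gives $\operatorname{agr}(Y_v,c^j)<(u-\delta)d$ for all $j$. ∎

**Lower bound for $p<r$ and $\gamma<\gamma_1$** Make every node templated, so that $\mu_Q=\mu_R$. Apply Lemma 2 to $v\in Q$ with $(a,u)=(p,r)$, and let $h(y)$ indicate that $\max_j\operatorname{agr}(y,c^j)\ge(r-\delta)d$. Then $\mathbb E\,\nu_Q(h)=o(1)$.

A node $w\in R$ agrees with its own template on $K_w$, and $|K_w|\ge(r-\delta)d$ with probability $1-o(1)$. So $\mathbb E\,\nu_R(h)=1-o(1)$. Fixing a list that achieves the expected difference gives $V_{n,d}(t)\ge V_{n,d}(0)\ge1-o(1)$.

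**Lower bound for $\gamma<\gamma_2$** Make each node of $Q$ templated with probability $t$, and no node of $R$. Since $0\notin\Sigma$, we have $d_{TV}(\mu_Q,\mu_R)=t$. Apply Lemma 2 to $v\in R$ with $(a,u)=(r,p)$, and define $h$ with threshold $(p-\delta)d$. Then $\mathbb E\,\nu_R(h)=o(1)$, while $\mathbb E\,\nu_Q(h)\ge t-o(1)$. Hence $V_{n,d}(t)\ge t-o(1)$.

**The donor algorithm** Let $v$ have known rate $a$, and fix a target rate $b$ with $a+b\le1$. Fix also a pool of at least $n-1$ other nodes that have a common known rate $u$ and a common feature law. Impute $v$ as follows.

1. Draw $\ell\sim\operatorname{Bin}(d-|K_v|,\,b/(1-a))$.
2. Find the first node $w$ in the pool with $|K_w\setminus K_v|\ge\ell$.
3. Copy $X_w$ on a uniformly random $\ell$-subset $B$ of $K_w\setminus K_v$, and fill the remaining unknown entries with $0$. If no $w$ was found, fill all unknown entries with $0$.

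Call the *ideal output* the vector obtained when $B$ contains each channel outside $K_v$ independently with probability $b/(1-a)$, and the values on $B$ come from a fresh sample of the pool's law.

**Lemma 3** If $\gamma>\Lambda_u(1-a,b)$, the law of $Y_v$ is within $o(1)$ of that of the ideal output in total variation, uniformly in the feature laws.

*Proof.* Condition on $K_v$, $\ell$ and the success of step 2. The law of the pool's known sets and the selection rule are invariant under permutations of $[d]\setminus K_v$. So $B$ is a uniform $\ell$-subset of $[d]\setminus K_v$. The selection does not look at feature values, so $X_w$ has the pool's law and is independent of $(X_v,K_v,B)$.

The ideal output has the same conditional law given $K_v$ and $|B|=\ell$, and its $|B|$ has the same conditional law as $\ell$. The two outputs can therefore be coupled to agree whenever step 2 succeeds.

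Let $N=d-|K_v|$ and fix $\gamma'$ with $\Lambda_u(1-a,b)<\gamma'<\gamma$. We have $\ell\le N$, and $(N/d,\ell/d)\to(1-a,b)$ in probability. Thus $\Lambda_u(N,\ell)\le\gamma'd$ with probability $1-o(1)$. On this event, (3) shows that each pool node qualifies independently with probability at least $e^{-\gamma'd}/(d+1)$. Step 2 then fails with probability at most $\exp(-(n-1)e^{-\gamma'd}/(d+1))=o(1)$. ∎

**Upper bounds** Suppose $\gamma>\gamma_1$, so that $p+r\le1$. Impute each node of $Q$ with pool $R$ and $(a,b,u)=(p,r,r)$. By Lemma 3, $\nu_Q$ is within $o(1)$ of $\Phi(\mu_Q,\mu_R)$.

If $\gamma>\gamma_2$, impute each node of $R$ with pool $Q$ and $(a,b,u)=(r,p,p)$. Then $\nu_R$ is also within $o(1)$ of $\Phi(\mu_Q,\mu_R)$, so $V_{n,d}(t)=o(1)$.

Otherwise, impute each $v\in R$ with pool $R\setminus\{v\}$ and $(a,b,u)=(r,p,r)$. By (4) and Lemma 3, $\nu_R$ is within $o(1)$ of $\Phi(\mu_R,\mu_R)$. The data processing inequality gives $d_{TV}(\Phi(\mu_Q,\mu_R),\Phi(\mu_R,\mu_R))\le t$, so $V_{n,d}(t)\le t+o(1)$.

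Finally, if $p=r$, filling with $0$ sends both groups through the same channel. So $V_{n,d}(t)\le t$ for every $n$. This covers all cases of the theorem. ∎

### A.5 Proof of Theorem 3

**Part 1** The algorithm outputs a completion in $\Sigma^{2n\times d}$ that minimizes

$$\Delta(Y)=\sup_{h\in\mathcal H}\Big|\frac1n\sum_{v\in Q}h(Y_v)-\frac1n\sum_{v\in R}h(Y_v)\Big|.$$

For comparison, let $Y^*$ give every node its own independent ideal output, with a fresh donor from the other group's law as in Section A.4. This is a valid completion, so $\Delta(Y)\le\Delta(Y^*)$. Its $2n$ rows are i.i.d. from $\Phi(\mu_Q,\mu_R)$.

For a class of VC dimension $k$, the expected supremum deviation of $n$-sample means from their expectations is at most $C'\sqrt{k/n}$, with $C'$ absolute [15, Theorem 8.3.23]. Therefore

$$\sup_{h\in\mathcal H}|\nu_Q(h)-\nu_R(h)|\le\mathbb E\Delta(Y)\le\mathbb E\Delta(Y^*)\le2C'\sqrt{k/n}.$$

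**Part 2** Let $M=n^2d$. By [16], the assumption gives a polynomial-time generator that stretches a seed $s\in\{0,1\}^d$ to $Md$ bits that polynomial-size circuits cannot distinguish from uniform bits. Read its output as $M$ templates. Let $h_s$ be the corresponding model from Theorem 1, and set $\mathcal H_d=\{h_s\}$.

Consider the following polynomial-size test of a list of templates. It simulates the features and known sets, runs the algorithm, and picks uniform nodes $v\in Q$ and $w\in R$. It accepts if $h(Y_v)=0$ and $h(Y_w)=1$, where $h$ is built from the list.

By (1), the test accepts a uniform list with probability $1-o(1)$. It therefore accepts a pseudorandom list with probability $1-o(1)$, and hence does so for some fixed seed $s$. For that seed, $\nu_Q(h_s)=o(1)$ and $\nu_R(h_s)=1-o(1)$. ∎

### A.6 Proof of Theorem 4

For $A\subseteq[d]$, let $P_u(A)=u^{|A|}(1-u)^{d-|A|}$. Write

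$$P_p=\omega+e_Q,\qquad P_r=\omega+e_R,\qquad \omega=\min\{P_p,P_r\}.$$

We use the biased Erdős–Ko–Rado theorem [13, 14]: *if $p\le1/2$ and any two members of a family $\mathcal I$, distinct or not, intersect, then $P_p(\mathcal I)\le p$.* Unequal rates require one further lemma.

**Lemma 4** Let $p+r\le1$. If every member of $\mathcal F_1$ intersects every member of $\mathcal F_0$, then $e_Q(\mathcal F_1)\le e_R(\mathcal F_0^c)$.

*Proof.* If $p=r$, both sides vanish. Otherwise $e_Q$ and $e_R$ have the same mass $\tau>0$. It suffices to couple $A\sim e_Q/\tau$ and $B\sim e_R/\tau$ so that they are disjoint, because then $A\in\mathcal F_1$ implies $B\notin\mathcal F_0$.

For $1\le i\le d$, let

$$D(i)=P_r(|A|\ge i)-P_p(|A|\ge i)=d\binom{d-1}{i-1}\int_p^ru^{i-1}(1-u)^{d-i}\,\mathrm du.$$

For $i\ge(d+1)/2$,

$$D(d+1-i)-D(i)=d\binom{d-1}{i-1}\int_p^r\Big[u^{d-i}(1-u)^{i-1}-u^{i-1}(1-u)^{d-i}\Big]\mathrm du\ \ge0.\tag{5}$$

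Indeed, the integrand is nonnegative on $[0,1/2]$ and odd about $1/2$, and $p\le\min\{r,1-r\}$.

The ratio $P_r(B)/P_p(B)$ increases with $|B|$. So $e_R$ is supported on the sets of size at least some $j_0\in[d]$, where it equals $P_r-P_p$. Given $j\in[d]$, let $i=\max\{j,j_0\}$ and $i'=\min\{i,d+1-i\}$. By (5),

$$e_R(|B|\ge j)=D(i)\le D(i')=(P_p-P_r)(|A|<i')\le e_Q(|A|<i')\le e_Q(|A|\le d-j).$$

Thus $|B|$ is stochastically dominated by $d-|A|$, and the sizes can be coupled so that $|A|+|B|\le d$. Given the sizes, let $A$ be an initial segment and $B$ a final segment of a uniformly random ordering of $[d]$. The sets are disjoint. They have the correct laws because $e_Q$ and $e_R$ depend only on size. ∎

**Part 1** Choose a finite $\Sigma$ such that $\Sigma^d$ supports both distributions, and consider rules with outputs in $\Sigma^d$. These rules form a product of simplices. The quantity $\nu_Q(f)-\nu_R(f)$ is bilinear in the rule and in $f:\Sigma^d\to[0,1]$. By the minimax theorem, the least parity gap equals $\max_fL(f)$, where $L(f)$ is the minimum of $\nu_Q(f)-\nu_R(f)$ over rules.

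For $z\in\Sigma^A$, let $w(A,z)=P_p(A)\mu_Q(X_A=z)-P_r(A)\mu_R(X_A=z)$, with positive and negative parts $w^\pm$. Optimizing each completion separately gives

$$L(f)=\sum_{A,z}\Big[w^+(A,z)\min_{y_A=z}f(y)-w^-(A,z)\max_{y_A=z}f(y)\Big].$$

Hence $L(f)=\int_0^1L(\mathbb 1[f>s])\,\mathrm ds$, and it suffices to bound $L(f)$ for $\{0,1\}$-valued $f$.

For $b\in\{0,1\}$, let $\mathcal F_b$ consist of the sets $A$ for which some $z\in\Sigma^A$ has $f=b$ on all of its completions. Every member of $\mathcal F_1$ intersects every member of $\mathcal F_0$, since assignments to disjoint sets have a common completion. In particular, any two members of $\mathcal I=\mathcal F_1\cap\mathcal F_0$ intersect.

We now choose a rule. Let $\psi_A(x)\in[0,1]$ be the expected value of $f$ when it completes $x_A$. The set $A$ contributes

$$\Gamma(A)=P_p(A)\mu_Q(\psi_A)-P_r(A)\mu_R(\psi_A)$$

to $\nu_Q(f)-\nu_R(f)$. There are four cases.

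- If $A\in\mathcal I$, complete arbitrarily. Since $\mu_Q(\psi_A)-\mu_R(\psi_A)\le t$, we have $\Gamma(A)\le t\,\omega(A)+e_Q(A)$.
- If $A\in\mathcal F_1\setminus\mathcal F_0$, we can make $\psi_A\equiv1$, so $\Gamma(A)=e_Q(A)-e_R(A)$.
- If $A\in\mathcal F_0\setminus\mathcal F_1$, we can make $\psi_A\equiv0$, so $\Gamma(A)=0$.
- If $A$ is in neither family, take $\psi_A\equiv1$ when $e_R(A)>0$ and $\psi_A\equiv0$ otherwise. Then $\Gamma(A)=-e_R(A)$.

Summing over $A$ and applying Lemma 4,

$$L(f)\le t\,\omega(\mathcal I)+e_Q(\mathcal F_1)-e_R(\mathcal F_0^c)\le t\,\omega(\mathcal I).$$

Since $p\le1/2$, the Erdős–Ko–Rado theorem gives $\omega(\mathcal I)\le P_p(\mathcal I)\le p$. Also $\omega(\mathcal I)\le\sum_A\sqrt{P_p(A)P_r(A)}=\rho^d$.

**Part 2** Let $d=1$. Let the feature be $0$ in $R$, and in $Q$ let it be $1$ with probability $t$ and $0$ otherwise. If the rule fills an unknown entry with $1$ with probability $\phi$, then

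$$\nu_Q(\{1\})-\nu_R(\{1\})=pt+(1-p)\phi-(1-r)\phi\ge pt.$$

If $p=r$, append constant channels. Their known sets have the same law in both groups, so the same calculation applies to the first channel.

**Part 3** Complete each node by sampling from $\mu_R$ conditioned on the known values, and arbitrarily if these have probability zero. Whatever the known rate, this rule maps the feature law $\mu_R$ to $\mu_R$. So $\nu_R=\mu_R$, and the data processing inequality gives $d_{TV}(\nu_Q,\mu_R)\le t$.

Now let $p+r>1$. Let the features be all zeros in $R$. In $Q$, let them be all ones with probability $t$ and all zeros otherwise. Let $h(y)$ indicate that at least $(p+1-r)d/2$ entries of $y$ equal $1$.

An all-ones node keeps at least $|K_v|$ ones, while a node of $R$ has at most $d-|K_v|$ ones after imputation. With $\xi=e^{-(p+r-1)^2d/2}$, Hoeffding's inequality gives $\nu_Q(h)\ge t(1-\xi)$ and $\nu_R(h)\le\xi$. The gap is therefore at least $t-2\xi$. ∎
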